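# Learning Optimal Treatment Regimes under Time-Varying Noncompliance and Dependent Censoring: Sharp Instrumental Variable Bounds without a Curse of Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variable methods identify optimal treatment regimes from survival data by restricting unmeasured effect modification and censoring. Without such restrictions, regime values are only partially identified. When compliance varies over time, their sharp bounds depend on a table with exponentially many cells. We show that this growth has no statistical cost. We consider a binary baseline instrument with known assignment probabilities bounded away from zero, an exclusion restriction for all recorded responses, and arbitrarily confounded switching and dropout at $K$ decision times. Covariates and survival status are discrete, with $N$ possible trajectories. We prove that the joint identified set of the counterfactual distributions of all dynamic regimes is Lipschitz in a weak norm of the data distribution, with optimal constant 2 uniformly in $K$. Its minimax estimation rate from $n$ patients is $\min\{1,(N/n)^{1/2}\}$, regardless of $K$ and the number of treatments, and with no condition on instrument strength. Maximin regimes, minimax regret regimes, and regimes with the largest guaranteed gain over intention-to-treat analysis are learned at this rate. Dependence on the resolution of survival time is unavoidable, even with a strong instrument and no censoring.

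*Key words and phrases:* Dependent censoring, dynamic treatment regimes, imperfect compliance, instrumental variable, minimax rate, partial identification.

## 1. Introduction

Randomized trials with survival endpoints are a main source of evidence on optimal treatment regimes (OTR). Their participants refuse, interrupt and switch treatment, and some leave the study. The same unmeasured state of health often drives all of these decisions. Random assignment can still serve as an instrumental variable (IV), and it is important to know how well a regime can be learned from the instrument alone.

Cui et al. (in press), building on Cui and Tchetgen Tchetgen (2021), identified the OTR for a single decision with a censored outcome. They showed that its value is at least that of the intention-to-treat (ITT) regime. Their argument excludes unmeasured common effect modifiers and requires censoring to be independent of the unmeasured confounder. They listed dependent censoring and process-valued treatments among the remaining problems.

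Without such assumptions one obtains bounds. Balke and Pearl (1997) derived sharp bounds for a binary outcome. These were extended to continuous outcomes by Kitagawa (2021), to nonignorable missingness by Gabriel et al. (2023), and to categorical variables by Song et al. (2024). Pu and Zhang (2021) and Cui (2021) used IV bounds to choose a single-stage rule. For several stages, Chen and Zhang (2023) and Alvarez and Ferrando (2026) propagate bounds by backward induction. The closest work is Han (2024), who obtains the sharp ordering of dynamic regimes from one linear program for each pair of regimes.

These results do not tell us whether sharp bounds can be estimated over a long follow-up. With two treatments and vital status recorded at $K$ visits, the data table has more than $2^K$ cells and there are at least $2^{2^K}$ response types. Most cells are empty in any real trial. The sharp bound for a regime depends on the outcomes of patients who did not follow it. Moreover, general perturbation bounds for linear programs have constants that depend on the constraint matrix, and the empirical program may be infeasible.

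In this paper we show that, for a binary baseline instrument and discrete responses, none of these features affects the minimax rate. Estimating the identified set for *all* dynamic regimes is as hard, up to constants, as estimating the response distribution under *one* treatment sequence with full compliance and no censoring. In the example above, order $K/\varepsilon^2$ patients suffice for accuracy $\varepsilon$. If vital status is recorded at only $J$ of the visits, order $J/\varepsilon^2$ suffice, however often treatment changes. The key step represents every sharp bound by nonnegative outcome weights whose total, over all treatment paths open to a patient, is at most 2 in each arm. These weights involve neither a compliance score nor a censoring model.

Section 2 presents the model and the main theorems. Section 3 compares the learned regime with ITT analysis and studies the choice of time grid. Section 4 gives two exact examples, and Section 5 discusses limitations. All proofs are in the Appendix.

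## 2. Methodology

### 2.1 Dynamic regimes and the identified set

A patient with covariate $X=L_0$ is assigned to arm $Z\in\{+1,-1\}$. At each time $k=1,\dots,K$, the patient takes an *action* $A_k$. This is either a treatment from a finite set $\mathcal A$ or dropout, written $\dagger$. After a treatment we record a *response* $L_k$, such as vital status, a covariate, or a blank if nothing is measured. After dropout nothing is recorded. Actions after death are filled in by any convention.

Let $\mathcal L$ be the finite set of possible sequences $(L_0,\dots,L_K)$, and put
$$N=|\mathcal L|.$$
The restricted survival time $T\in[0,h]$ is a function on $\mathcal L$. Note that $N$ does not count treatment paths. For $S$ baseline strata and $J$ assessments of vital status, $N=S(J+1)$.

A *history* is a sequence $v=(l_0,a_1,l_1,\dots,a_k,l_k)$ whose responses begin an element of $\mathcal L$, or such a sequence with $k<K$ followed by $\dagger$. Histories that reach time $K$ or end in $\dagger$ are *records*. We write $u\preceq v$ if $u$ is an initial part of $v$, and $[v]$ for the set of records extending $v$. A *child* of $v$ extends $v$ by one action and its response, if any.

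A *response type* is a map $\omega:\mathcal A^K\to\mathcal L$ whose entry $L_k$ depends only on the first $k$ treatments. We write $v\sim\omega$ if the responses in $v$ are those that $\omega$ gives to the treatments in $v$. Let $O_z$ be the patient's record under assignment $z$. We observe $n$ independent copies of $(Z,O)$, where $O=O_Z$.

**Assumption 1.** *(Exclusion restriction)* There is a random response type $\omega$ such that $O_+\sim\omega$ and $O_-\sim\omega$.

**Assumption 2.** *(Randomization)* $Z\perp\!\!\!\perp(\omega,O_+,O_-)\mid X$, and $\pi(z\mid X)=\Pr(Z=z\mid X)$ is known and at least $\kappa>0$.

**Remark 1.** Treatment and dropout may depend in any way on the arm and on $\omega$, including future potential outcomes. We assume neither IV relevance nor monotonicity. Effect modification and the probability of remaining uncensored are unrestricted. Thus Assumptions 3 and 7–9 of Cui et al. (in press) have no counterpart here. After discretization, their data are the special case in which every later action repeats $A_1$ or is $\dagger$.

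The law $P_z$ of $O_z$ is identified, and has the unbiased estimator
$$\hat P_z(B)=\frac1n\sum_{i=1}^n\frac{\mathbb 1\{Z_i=z,\ O_i\in B\}}{\pi(z\mid X_i)}.$$
A *model* is a law of $(\omega,O_+,O_-)$ satisfying Assumption 1. The pair $P=(P_+,P_-)$ is *compatible* if it arises from a model.

A regime $d$ assigns a treatment to each history that is not a record. Enforcing $d$ without dropout produces a record $O^d(\omega)$ with law $\mu^d$, a survival time $T^d(\omega)$, and a value $V(d)=\mathbb E(T^d)$. The *identified set* $\mathcal I(P)$ consists of the families $\mu=(\mu^d)_d$ generated by the models for $P$. We use the metric
$$\operatorname{dist}(\mu,\mu')=\max_d\max_B|\mu^d(B)-\mu'^d(B)|,$$
and write $H$ for the associated Hausdorff distance.

### 2.2 Outcome weights under imperfect compliance and dependent censoring

A *target* is a function $\Theta(\omega)=\sum_{v\sim\omega}\theta(v)$, with real coefficients $\theta(v)$, such that $0\le\Theta\le1$. Examples are $\mathbb 1\{O^d\in B\}$, $T^d/h$, the contrast $(T^d-T^b+h)/(2h)$ of two regimes, and convex combinations of these. Its sharp lower bound is
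$$\ell(\Theta;P)=\min\{\mathbb E(\Theta):\text{ models for }P\}.$$
Upper bounds are obtained from the target $1-\Theta$.

The weights are generated by an account kept along the patient's history. Fix an *income* $I(v)\ge0$ for each history and an *endowment* $\Lambda\ge0$. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A *strategy* starts from the balance $\beta(l_0)=\Lambda$ and proceeds as follows at each history $v$.

1. It chooses stakes $\xi_+(v),\xi_-(v)\ge0$ with sum at most $\{\beta(v)+I(v)\}^+$. The remaining balance is $y(v)=\beta(v)+I(v)-\xi_+(v)-\xi_-(v)$.
2. If $v$ is not a record, it names an action. Children reached by that action receive the balance $\beta=y(v)$. All other children receive $\beta=-|y(v)|$.

The resulting outcome weights are
$$w_z(v)=\min\{I(v),\beta(v)^-\}+\xi_z(v),\qquad W_z(o)=\sum_{v\preceq o}w_z(v).\tag{2.1}$$
A stake is credited to one arm, whereas income that repays a debt is credited to both.

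A *certificate* for $\Theta$ consists of an income with $\sum_{v\sim\omega}I(v)\le\Theta(\omega)$ for all $\omega$, together with a strategy with endowment 1. The *exact income* is defined by
$$\sum_{u\preceq v}I(u)=r(v):=\min\{\Theta(\omega):v\sim\omega\}.\tag{2.2}$$
We write $P_zW_z$ for the integral of $W_z$ under $P_z$.

**Theorem 1.** *For every compatible $P$ and every target $\Theta$,*
$$\ell(\Theta;P)=\max_{\text{certificates for }\Theta}\ (P_+W_++P_-W_--1).\tag{2.3}$$
*The maximum is attained with the exact income. If $m\Theta$ is integer valued for a positive integer $m$, the stakes can also be taken to be multiples of $1/m$. Every certificate satisfies*
$$\sum_{v\sim\omega}w_z(v)\le2\qquad\text{for all }\omega\text{ and }z.\tag{2.4}$$

The sum in (2.4) runs over all treatment paths. Duality alone gives no such control. The essential point is that an endowment of 1 suffices for every $K$.

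The use of feasible dual solutions as valid causal bounds is familiar; see Ji et al. (2023). Fixing the endowment acts as an exact penalty, a device used for general linear programs by Voronin (2025).

### 2.3 Stability and learning of OTR

Two histories *conflict* if neither extends the other and their first difference is in a response, which may be $l_0$. Such histories cannot belong to the same patient. Kaido and Ponomarev (2025) use incompatibility relations of this kind to derive testable implications.

A *conflict set* $C$ is a set of pairwise conflicting histories, and $[C]=\bigcup_{v\in C}[v]$. For signed measures on records, define
$$\|\nu\|=\max_C|\nu([C])|,\qquad \rho(P,P')=\|P_+-P'_+\|+\|P_--P'_-\|.$$
This norm can be much smaller than total variation. For example, when the only nonblank response is the final one, it compares one treatment path at a time.

**Theorem 2.** *For all $K$, $\mathcal A$ and $\mathcal L$, and all compatible $P$ and $P'$,*
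$$H\{\mathcal I(P),\mathcal I(P')\}\le2\rho(P,P').$$
*The constant 2 cannot be reduced, even for one decision with binary treatment and outcome.*

Thus, in this norm, no horizon gives a worse-conditioned problem than that of Balke and Pearl (1997).

We turn to estimation. Let $\tilde P$ minimize $\rho(\cdot,\hat P)$ over compatible pairs, and estimate the identified set by $\mathcal I(\tilde P)$. For individual bounds no projection is needed. We set
$$\hat\ell(\Theta)=\sup\,(\hat P_+W_++\hat P_-W_--1).\tag{2.5}$$
The supremum may be over all certificates for $\Theta$, or over any fixed subfamily that attains (2.3) for every compatible $P$. It is finite even when $\hat P$ is incompatible.

Let $\mathcal D$ be any class of regimes. It may contain randomized regimes, that is, mixtures, for which $T^d$ denotes the mixture average. Let
$$\Gamma(d,b)=2h\,\ell\{(T^d-T^b+h)/(2h);P\}-h$$
be the sharp lower bound on $V(d)-V(b)$. We consider three criteria:
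$$M_1(d)=h\,\ell(T^d/h;P),\qquad M_2(d)=\Gamma(d,b),\qquad M_3(d)=\inf_{d'\in\mathcal D}\Gamma(d,d').$$
Maximizing them gives, respectively, the maximin regime, the largest guaranteed gain over a baseline $b$, and the minimax regret regime. Define $\hat\Gamma$ and $\hat M_j$ by substituting $\hat\ell$ for $\ell$.

**Theorem 3.** *Under Assumptions 1–2, the following hold with universal constants $c_0,c_1>0$.*

*(i) The error $\rho_n=\rho(\hat P,P)$ satisfies $\mathbb E(\rho_n)\le c_0\{N/(\kappa n)\}^{1/2}$. With probability at least $1-\alpha$,*
$$\rho_n\le\varepsilon_n:=c_0\Big(\frac N{\kappa n}\Big)^{1/2}+\frac1\kappa\Big\{\frac{2\log(1/\alpha)}n\Big\}^{1/2}.$$

*(ii) For every sample,*
$$H\{\mathcal I(\tilde P),\mathcal I(P)\}\le4\rho_n,\qquad\sup_\Theta|\hat\ell(\Theta)-\ell(\Theta;P)|\le2\rho_n.$$
*Simultaneously for all $\mathcal D$, $b$ and $j\in\{1,2,3\}$, any maximizer $\hat d$ of $\hat M_j$ over $\mathcal D$ satisfies*
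$$\sup_{d\in\mathcal D}M_j(d)-M_j(\hat d)\le8h\rho_n.$$

*(iii) Let $\pi\equiv1/2$. For every $K$, $\mathcal A$ and $\mathcal L$ with $N\ge2$,*
$$\inf_{\hat{\mathcal I}}\sup_P\mathbb E\,H\{\hat{\mathcal I},\mathcal I(P)\}\ge c_1\min\{1,(N/n)^{1/2}\}.$$
*For every even $N$, there is also a design with $N$ response sequences in which, with $\mathcal D$ the class of all deterministic regimes, every learner has worst-case expected loss at least $c_1h\min\{1,(N/n)^{1/2}\}$ in each criterion $M_j$.*

**Remark 2.** Suppose that adherence at deployment is imperfect, with specified probabilities that depend only on the observed history. Drawing the action for each history in advance turns the deployed regime into a mixture of regimes. Part (ii) therefore covers all such adherence patterns at once.

### 2.4 Computation

The balance summarizes the effect of all earlier stakes, so the regime and its certificate can be optimized together by backward induction. Bäuerle and Ott (2011) use a similar enlargement of the state for risk-sensitive control.

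**Proposition 1.** *Suppose that $T$ takes values in $\{0,1,\dots,h\}$ and that $\mathcal D$ is the class of all deterministic regimes. For $j=1,2$ and a suitable subfamily in (2.5), a maximizer of $\hat M_j$ can be computed in $O(nKh^4|\mathcal A|^2)$ operations. Here evaluating $b$, or the smallest and largest survival times consistent with a history, counts as one operation.*

## 3. A Comparison with Intention-To-Treat Analysis and Choice of Time Grid

Cui et al. (in press) compare their regime with the ITT regime at the population level, with both regimes enforced. Theorem 3 yields a finite-sample comparison that needs neither of their restrictions on effect modification and censoring.

Let $b$ be an ITT regime, or any other baseline, possibly estimated from the same data. Let $\hat d$ maximize $\hat\Gamma(\cdot,b)$ over $\mathcal D$. Put $\tilde d=\hat d$ if $\hat\Gamma(\hat d,b)>4h\varepsilon_n$, and $\tilde d=b$ otherwise.

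**Proposition 2.** *Under Assumptions 1–2, with probability at least $1-\alpha$,*
$$V(\tilde d)-V(b)\ge\Big\{\sup_{d\in\mathcal D}\Gamma(d,b)-8h\varepsilon_n\Big\}^+.$$

By the definition of $\Gamma$, no regime in $\mathcal D$ can guarantee a gain above $\sup_d\Gamma(d,b)$, even if $P$ is known. Kallus and Zhou (2021) give guarantees of this form for a single decision under a sensitivity model.

The rate in Theorem 3 grows with the number of recorded survival times. This may appear wasteful, since an identified mean can be estimated at a rate that ignores the time grid. The next result shows that the dependence is real.

**Theorem 4.** *Consider one decision between two treatments, with no covariates, no censoring, $\pi\equiv1/2$, and $L_1=T\in\{0,\dots,h\}$, so that $N=h+1$. Restrict attention to compatible $P$ with $P_+(A_1=1)-P_-(A_1=1)=1/2$. There are universal constants $c>0$ and $N_0$ such that, for $N\ge N_0$, every learner $\hat d\in\{+1,-1\}$ satisfies*
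$$\sup_P\mathbb E\Big\{\max_{d=\pm1}M_1(d)-M_1(\hat d)\Big\}\ge ch\min\Big\{\frac1{\log N},\Big(\frac N{n\log N}\Big)^{1/2}\Big\}.$$
*If also $N>4n^2$, the left side is at least $ch$.*

For $n\ge N\log N$, this matches Theorem 3 up to a factor $(\log N)^{1/2}$. The last assertion rules out learning the maximin regime uniformly over arbitrarily fine time grids. Some restriction on the responses is therefore necessary, although none is needed on the treatment paths.

## 4. Illustrative Examples

**Case 1.** Let $h=20$. Three quarters of patients comply, and survive 12 periods under treatment $+1$ and 10 under $-1$. The remaining quarter always take $-1$, and would survive 4 periods under $+1$ and 2 under $-1$. In arm $-1$, this frail quarter drops out after one period. There is no other censoring.

The treatment effect equals 2 for everyone, so there is no effect modification. However, censoring depends on frailty. The censoring-weighted ITT means are 9.5 in arm $+1$ and 10 in arm $-1$. The criterion in Theorem 1 of Cui et al. (in press) equals 12 for treatment $+1$ and $38/3$ for treatment $-1$. Both analyses select the inferior treatment.

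Under Assumptions 1–2, arm $+1$ shows that at least a quarter of patients have $T^{-1}=2$. Arm $-1$ shows that at least three quarters have $T^{-1}=10$. Hence $V(-1)=8$. The sharp lower bound on $V(+1)$ is 9, so $\Gamma(+1,-1)=1$ and the better treatment is identified.

**Case 2.** Let $K=h=2$, and let $d$ give $+1$ twice. In each arm, half of the patients drop out at once. A quarter follow $d$ and survive both periods. A quarter take $+1$, survive one period and switch. The switchers die in the second period in arm $+1$ and survive it in arm $-1$.

Let $m_k$ be the probability that both potential records follow $d$ for $k$ periods. Given the joint law of the two records, the smallest possible values of $\Pr(T^d\ge1)$ and $\Pr(T^d\ge2)$ are $1-m_1$ and $1/2-m_2$. Minimized separately, these equal $1/2$ and $1/4$.

No patient can be a switcher in both arms, because those records conflict. This forces $m_1+m_2\le1/2$, and equality is possible. The sharp bound on $V(d)$ is therefore 1. Summing sharp pointwise bounds on the survival curve gives only $3/4$, as does censoring patients when they leave the regime.

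## 5. Discussion

For a binary baseline instrument and discrete responses, we have shown that the cost of estimating the identified set depends on the number of response trajectories and not on the number of compliance patterns. This is a statement about estimation error. The set itself may be wide, and it says little about a regime that few patients follow.

Continuous responses can be coarsened. The bounds for the coarsened outcomes remain valid, but they are sharp only for the coarsened law. Rich time-varying covariates can make $N$ large, and they must also satisfy the exclusion restriction.

Several questions remain. Our proof uses the fact that two potential records separate only once, and we do not know whether Theorem 2 has an analogue, with a constant free of $K$, for three or more arms. We have not closed the logarithmic gap in Theorem 4. Finally, Proposition 1 does not cover the minimax regret criterion or the projection $\tilde P$, for which our results are statistical only.

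## Appendix: Proofs

Write $\operatorname{ch}(v,a)$ for the children of $v$ reached by action $a$. To specify a response type is to choose $l_0$ and then, at each history reached, one member of $\operatorname{ch}(v,a)$ for every action $a$. Consequently, two records agree with a common response type exactly when they do not conflict. For such records, $o\wedge o'$ denotes their longest common history. If $o\ne o'$, they take different actions at $o\wedge o'$.

### A.1 Three lemmas

**Lemma 1.** *The exact income of a target is nonnegative and satisfies $\sum_{v\sim\omega}I(v)=\Theta(\omega)$. For nonconflicting records $o$ and $o'$,*
$$\min\{\Theta(\omega):o\sim\omega,\ o'\sim\omega\}=r(o)+r(o')-r(o\wedge o').$$

*Proof.* Put $s(v)=\theta(v)$ for records, and otherwise
$$s(v)=\theta(v)+\sum_a\min_{u\in\operatorname{ch}(v,a)}s(u).$$
Define $I^*(l_0)=s(l_0)$, and $I^*(u)=s(u)-\min_{u'\in\operatorname{ch}(v,a)}s(u')$ for $u\in\operatorname{ch}(v,a)$. Backward induction gives, for $v\sim\omega$,
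$$\sum_{u\succeq v,\,u\sim\omega}\theta(u)=s(v)+\sum_{u\succ v,\,u\sim\omega}I^*(u).$$
Thus $\Theta(\omega)=\sum_{u\sim\omega}I^*(u)$.

On each set $\operatorname{ch}(v,a)$, the function $I^*$ is nonnegative and has a zero. Choosing such a zero at every step gives a type with $\Theta=I^*(l_0)$, so $I^*(l_0)\ge0$ as well.

To minimize $\Theta$ among types agreeing with one history, or with two nonconflicting records, choose zeros wherever the child is not prescribed. The minimum is the sum of $I^*$ over the prescribed histories. For one history, this shows that $I^*$ is the exact income (2.2). For two records, it gives the stated formula. ∎

**Lemma 2.** *Take any income, endowment $\Lambda$ and strategy. For every $\omega$, every $z$ and all records $o,o'\sim\omega$, both $\sum_{v\sim\omega}w_z(v)$ and $W_+(o)+W_-(o')$ are at most $\Lambda+\sum_{v\sim\omega}I(v)$.*

*Proof.* With $e=\min(I,\beta^-)$, we have $(\beta+I)^+=\beta^++I-e$ and $|\beta+I|=|\beta|+I-2e$. The stakes reduce each of these quantities by $\xi_++\xi_-$. Hence, at every history,
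$$w_z+\xi_{-z}+y^+=\beta^++I,\tag{A.1}$$
$$w_++w_-+|y|=|\beta|+I.\tag{A.2}$$

A nonrecord $v\sim\omega$ has exactly one child agreeing with $\omega$ for each action. The values of $\beta^+$ at these children sum to $y(v)^+$. Summing (A.1) over $v\sim\omega$ proves the first bound.

For the second bound, let $v=o\wedge o'$. Passing to a child preserves the absolute balance, so (A.2) gives
$$\sum_{u\preceq v}\{w_+(u)+w_-(u)\}=\Lambda+\sum_{u\preceq v}I(u)-|y(v)|.$$
This suffices if $o=o'$. Otherwise, by (A.1), the weight collected along either record after $v$ is at most the income along that part, plus $\beta^+$ at its first history. The two records take different actions at $v$, so these two values of $\beta^+$ sum to at most $|y(v)|$. Adding the three parts completes the proof. ∎

The next lemma is an instance of the max–max inequality for anti-blocking polyhedra (Fulkerson, 1972). We give a direct proof.

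**Lemma 3.** *If $w\ge0$ and $\sum_{v\sim\omega}w(v)\le c$ for all $\omega$, then $|\sum_vw(v)\nu([v])|\le c\|\nu\|$ for every signed measure $\nu$.*

*Proof.* For records, put $f(v)=w(v)$ and $g(v)=\nu([v])^+$. Otherwise put
$$f(v)=w(v)+\sum_a\max_{u\in\operatorname{ch}(v,a)}f(u),\qquad g(v)=\max\Big\{\nu([v])^+,\ \max_a\sum_{u\in\operatorname{ch}(v,a)}g(u)\Big\}.$$
By backward induction,
$$\sum_{u\succeq v}w(u)\nu([u])^+\le w(v)g(v)+\sum_a\sum_{u\in\operatorname{ch}(v,a)}f(u)g(u)\le f(v)g(v).$$
Therefore $\sum_vw(v)\nu([v])\le\max_{l_0}f(l_0)\sum_{l_0}g(l_0)$.

The first factor equals $\max_\omega\sum_{v\sim\omega}w(v)$, which is at most $c$. Following the maximizers in the definition of $g$ writes the second factor as $\sum_{v\in C}\nu([v])^+$ for a conflict set $C$. Discard the members with $\nu([v])\le0$. The remaining sets $[v]$ are disjoint, so the second factor is at most $\|\nu\|$. Apply the same argument to $-\nu$. ∎

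### A.2 Proof of Theorem 1

For any certificate, Lemma 2 gives (2.4). It also gives $W_+(O_+)+W_-(O_-)-1\le\Theta(\omega)$ in every model. Thus the right side of (2.3) is at most $\ell(\Theta;P)$. We now construct a certificate that attains $\ell(\Theta;P)$, using the exact income.

*Step 1: duality.* By Lemma 1, $\ell(\Theta;P)$ is the minimum of $\mathbb E\{r(O_+)+r(O_-)-r(O_+\wedge O_-)\}$ over couplings of $P_+$ and $P_-$ supported on nonconflicting pairs. This finite linear program is feasible and bounded. Writing its optimal dual variables as $r-\psi_\pm$, we obtain functions on records with
$$\psi_+(o)+\psi_-(o')\ge r(o\wedge o')\quad\text{for all nonconflicting }o,o',\tag{A.3}$$
and $\ell(\Theta;P)=\sum_zP_z(r-\psi_z)$.

If $m\Theta$ is integer valued, so is $mr$. For $U$ uniform on $(0,1)$, the functions $\lceil m\psi_+-U\rceil/m$ and $\lfloor m\psi_-+U\rfloor/m$ then satisfy (A.3) and have means $\psi_+$ and $\psi_-$. In this case we may therefore take $\psi_\pm$ to be multiples of $1/m$, and every choice below can be made on the same lattice.

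*Step 2: a strategy with a large endowment.* Put $x_z(v)=\min_{o\succeq v}\psi_z(o)$, which is nondecreasing along each record. Choose an even integer $\Lambda\ge2$ with $\psi_\pm\ge-\Lambda/2$. Along each record we carry two numbers $p_+$ and $p_-$, both initially $-\Lambda/2$. On arrival at $v$ they will satisfy
$$p_z\le x_z(v),\qquad\beta(v)+I(v)=r(v)-p_+-p_-.\tag{A.4}$$
This holds at $v=l_0$.

At $v$, choose $\xi_{-z}\in[0,x_z(v)-p_z]$ for $z=\pm1$, with total as large as the limit $(\beta+I)^+$ permits. Increase $p_z$ by $\xi_{-z}$. Then $y=r(v)-p_+-p_-$.

If $y\le0$, name any action and pass $p_\pm$ unchanged to the children, if there are any. This preserves (A.4).

If $y>0$, the limit was not reached. Hence $p_z=x_z(v)$ for both $z$, and $x_+(v)+x_-(v)<r(v)$. Let $o_z\succeq v$ attain $x_z(v)$. By (A.3), $v$ is not a record, and $o_+$ and $o_-$ take the same action at $v$. Name that action, and pass $p_\pm$ unchanged to its children.

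A record $o\succeq v$ that takes another action does not conflict with $o_{-z}$, and $o\wedge o_{-z}=v$. Thus (A.3) yields
$$\psi_z(o)\ge r(v)-x_{-z}(v)=p_z+y.$$
At the children reached by other actions we may therefore increase both $p_+$ and $p_-$ by $y$. Their balance is $-y$, so (A.4) again holds.

We claim that, after the stakes at $v$,
$$r(v)-p_z+\Lambda/2=\sum_{u\preceq v}w_z(u)+y(v)^+.\tag{A.5}$$
Before the first income, with $r=0$ and balance $\Lambda$, both sides equal $\Lambda$. Income and stakes change both sides by $I-\xi_{-z}$, by (A.1). A reversal of a positive balance $y$ lowers both sides by $y$. This proves (A.5).

At a record we have $y\le0$ and $p_z\le\psi_z$. Hence $W_z-\Lambda/2\ge r-\psi_z$, and
$$P_+W_++P_-W_--\Lambda\ge\ell(\Theta;P).\tag{A.6}$$

*Step 3: reducing the endowment to 1.* Split the account in two. The first account has endowment 1 and receives all income. The second has endowment $\Lambda-1$ and no income. Both name the same actions as the original. While the second balance is positive, stakes are taken from it as far as possible, and any remainder is taken from the first.

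We check along each record that this defines two strategies whose weights satisfy $w_z=w'_z+w''_z$.

- While the second balance is positive, every name so far has been correct and the first account has staked nothing. Its balance is at least 1. No account is in debt, so the weights are the stakes, and they add.
- If the second balance reaches zero, it stays there. From then on the first account has the original balance and copies the original strategy.
- If a wrong name occurs while the second balance is positive, the first and the original balance both become at most $-1$. The total income along a record is $r(o)\le1$. So neither account can stake again, and both have weight $I(v)$ at all later histories. The second account has weight zero there.

Apply Lemma 2 to the second account, and take expectations in any model for $P$. This gives $P_+W''_++P_-W''_-\le\Lambda-1$. Subtracting from (A.6) gives $P_+W'_++P_-W'_--1\ge\ell(\Theta;P)$. ∎

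### A.3 Proof of Theorem 2

For a signed measure $\nu$, we have $\nu W_z=\sum_vw_z(v)\nu([v])$. By (2.4) and Lemma 3, every certificate satisfies
$$\Big|\sum_z(Q_z-Q'_z)W_z\Big|\le2\rho(Q,Q')\tag{A.7}$$
for arbitrary pairs of finite measures $Q$ and $Q'$. Theorem 1 now gives $|\ell(\Theta;P)-\ell(\Theta;P')|\le2\rho(P,P')$ for all targets.

Fix $\mu\in\mathcal I(P)$. The set $\mathcal I(P')$ is compact and convex, being a linear image of a polytope. Let $q$ range over probability vectors on pairs $(d,B)$, and put $\Theta_q=\sum q(d,B)\mathbb 1\{O^d\in B\}$, which is a target. The minimax theorem gives
$$\begin{aligned}\min_{\mu'\in\mathcal I(P')}\operatorname{dist}(\mu,\mu')&=\max_q\min_{\mu'\in\mathcal I(P')}\sum_{d,B}q(d,B)\{\mu'^d(B)-\mu^d(B)\}\\&\le\max_q\{\ell(\Theta_q;P')-\ell(\Theta_q;P)\}\le2\rho(P,P').\end{aligned}$$
Exchanging $P$ and $P'$ proves the inequality.

For optimality, take $K=1$, treatments $\pm1$, no covariate, and a survival indicator $L_1$. For $0\le\epsilon\le1/6$, consider the following model.

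| Treatment taken | Mass | Mass dying under $+1$ | Mass dying under $-1$ |
|---|---|---|---|
| Always $+1$ | $2\epsilon$ | $0$ | $0$ |
| Always $-1$ | $2\epsilon$ | $2\epsilon$ | $\epsilon$ |
| $Z$ | $1/2-2\epsilon$ | $\epsilon$ | $1/2-2\epsilon$ |
| $-Z$ | $1/2-2\epsilon$ | $\epsilon$ | $0$ |

The law $P^\epsilon_+$ of $(A_1,L_1)$ has mass $1/2-\epsilon$ at $(+1,1)$ and at $(-1,1)$. The law $P^\epsilon_-$ has mass $1/2-\epsilon$ at $(+1,1)$ and at $(-1,0)$. Each has mass $\epsilon$ at each of its other two points. A conflict set cannot involve both treatments, so $\rho(P^\epsilon,P^0)=2\epsilon$.

Under $P^0$, the records with treatment $-1$ in the two arms conflict. So every patient takes $+1$ in some arm and survives under it. Every model for $P^0$ thus has death probability zero under $+1$, whereas the model above has $4\epsilon$. The Hausdorff distance is at least $4\epsilon=2\rho(P^\epsilon,P^0)$. ∎

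### A.4 Proofs of Theorem 3 and Proposition 2

*Part (i).* Extend the responses of each member of a conflict set $C$ to an element of $\mathcal L$. Conflicting histories give different elements, so $|C|\le N$.

Any two sets $[v]$ are nested or disjoint, so these sets have fewer than $2m$ nonempty traces on $m$ records. For $m=5N$, the sets $[C]$ therefore have at most
$$\sum_{j\le N}\binom{10N}j\le(10e)^N<2^{5N}$$
traces. Their Vapnik–Chervonenkis dimension is less than $5N$.

We use the following consequence of Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). For a fixed function $F$ and a class of sets $B$ of dimension at most $k\ge1$, the expected largest difference between the sample and population means of $F\mathbb 1_B$ is at most a universal constant times $\{k\,\mathbb E(F^2)/n\}^{1/2}$. Take $F=\mathbb 1\{Z=z\}/\pi(z\mid X)$, for which $\mathbb E(F^2)\le1/\kappa$. This bounds $\mathbb E(\rho_n)$.

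Replacing one observation changes $\rho_n$ by at most $2/(\kappa n)$. The bounded differences inequality gives the tail bound.

*Part (ii).* Since $P$ is compatible, $\rho(\tilde P,\hat P)\le\rho_n$. Thus $\rho(\tilde P,P)\le2\rho_n$, and Theorem 2 gives the first inequality. Applying (A.7) to $\hat P$ and $P$, and then Theorem 1, gives the second. It follows that $|\hat\Gamma-\Gamma|\le4h\rho_n$ and $|\hat M_j-M_j|\le4h\rho_n$ uniformly, which gives the third.

*Part (iii).* Both bounds use Assouad's method, the second as in Kitagawa and Tetenov (2018). Let $S=\lfloor N/2\rfloor$ and $\epsilon=\min\{1,(S/n)^{1/2}\}/6$. Draw $\sigma$ uniformly from $\{-1,+1\}^S$.

For the first bound, choose $S$ disjoint pairs in $\mathcal L$, and give the points of pair $j$ masses $(1/2\pm\sigma_j\epsilon)/S$. Let everyone follow one fixed treatment sequence, with responses drawn from this law. Every element of $\mathcal I(P)$ assigns this law to that sequence. Any element of $\hat{\mathcal I}$ therefore estimates the law with total variation error at most $H\{\hat{\mathcal I},\mathcal I(P)\}$. Misordering the two masses of a pair contributes at least $\epsilon/S$ to that error.

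For the second bound, take $K=1$, $S$ equally likely strata, $A_1=Z$ and $T\in\{0,h\}$. In stratum $j$, let $\Pr(T=h)$ be $1/2$ under treatment $-1$ and $1/2+\sigma_j\epsilon$ under $+1$. All values are identified, so the loss in each criterion is the ordinary regret. A wrong choice in a stratum costs $h\epsilon/S$.

In either case, the Kullback–Leibler divergence between sample laws that differ in one sign is at most $12n\epsilon^2/S\le1/3$. By Pinsker's inequality, each sign is misjudged with probability at least $1/4$. The two risks are at least $\epsilon/4$ and $h\epsilon/4$. ∎

*Proof of Proposition 2.* Work on the event $\rho_n\le\varepsilon_n$, on which $|\hat\Gamma-\Gamma|\le4h\varepsilon_n$ for all pairs of regimes. If $\hat\Gamma(\hat d,b)>4h\varepsilon_n$, the gain is at least $\Gamma(\hat d,b)$. This is positive and at least $\sup_d\Gamma(d,b)-8h\varepsilon_n$. Otherwise the gain is zero and $\sup_d\Gamma(d,b)\le8h\varepsilon_n$. ∎

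### A.5 Proof of Proposition 1

Let $\underline t(v)$ and $\bar t(v)$ be the smallest and largest values of $T$ over elements of $\mathcal L$ extending the responses in $v$. Say that $v$ *follows* $d$ if all its actions are those prescribed by $d$. Multiply targets and certificates by $h$ for $M_1$ and by $2h$ for $M_2$, and restrict stakes to integers.

For $M_1$, the exact income is the increment of $\underline t$ at histories following $d$, starting with $\underline t(l_0)$. It is zero elsewhere.

For $M_2$, the scaled target is $T^d-T^b+h$. We allow the following incomes.

- At histories following both regimes, any nonnegative integer may be drawn, provided that the running total is at most $h$. The choice $d(v)\ne b(v)$ is allowed only if that total is at most $h+\underline t(v)-\bar t(v)$.
- At histories following only $d$, the income is the increase in $\underline t$.
- At histories following only $b$, the income is the decrease in $\bar t$.
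- Elsewhere the income is zero.

These incomes are admissible. If the regimes never separate under $\omega$, the total income is at most $h=T^d-T^b+h$. If they separate at $v$, it is at most
$$\{h+\underline t(v)-\bar t(v)\}+\{T^d-\underline t(v)\}+\{\bar t(v)-T^b\}=T^d-T^b+h.$$

The exact income is among them. Indeed, $r\le h$, because some type agreeing with $v$ gives the same responses to all treatments. At a history $v$ where the regimes separate, $r(v)=h+\underline t(v)-\bar t(v)$, because the two branches can be chosen independently. The later increments of $r$ are those listed. By Theorem 1, this subfamily is allowed in (2.5).

Let the state $s$ record which regimes have been followed and, when both have, the total drawn. Joint maximization over the regime and the certificate is the recursion
$$\mathcal J(v,s,\beta)=\max\Big\{\sum_z\hat P_z([v])w_z(v)+\sum_{u\text{ child of }v}\mathcal J(u,s_u,\beta_u)\Big\}.$$
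The maximum is over $d(v)$, the income drawn, the stakes and the named action. These choices determine $s_u$ and $\beta_u$. For a given total stake, it is optimal to place all of it on the arm with the larger $\hat P_z([v])$.

Histories absent from the sample contribute zero. There we draw and stake nothing, and set $d=b$ for $M_2$ or choose $d$ arbitrarily for $M_1$. At most $n(K+1)$ histories remain. By (A.2), $|\beta|\le4h$. Each history thus has $O(h^2)$ states and $O(h^2|\mathcal A|^2)$ choices per state. Summing over histories and their children gives the stated count. ∎

### A.6 Proof of Theorem 4

We use moment-matching priors, as in Lepski et al. (1999) and Jiao et al. (2018). Lemma 1 of Cai and Low (2011), with Bernstein's bound on polynomial approximation of $|x|$, gives the following. For every even $k\ge2$, there are symmetric laws $\nu_0$ and $\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which
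$$\gamma:=\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c'/k,$$
where $c'>0$ is universal.

*The family of laws.* Let $J=\lfloor h/4\rfloor$. Group the $2J$ largest times into pairs $(t_j,t'_j)$, all exceeding $h/2$. For $a\in(0,1]$ and $\eta\in[-1,1]^J$, set
$$p_-(t_j)=p_-(t'_j)=\frac1{8J},\qquad p_+(t_j)=\frac{1+a\eta_j}{8J},\qquad p_+(t'_j)=\frac{1-a\eta_j}{8J}.$$
Then $\sum_t\max_zp_z(t)\le3/8$. For $\vartheta\in[0,3/8]$, consider the following model.

- Half of the patients take $A_1=Z$ and have $T^{+1}=0$. Among them, a group of total mass $\vartheta$ has $T^{-1}=h$, and the rest have $T^{-1}=0$.
- For each paired time $t$, a group of mass $\max_zp_z(t)$ has $T^{+1}=t$ and $T^{-1}=0$. In arm $z$, mass $p_z(t)$ of this group takes $+1$, and the rest take $-1$.
- All other patients always take $-1$ and have $T^{\pm1}=0$.

The probabilities of taking $+1$ are $3/4$ and $1/4$ in the two arms. In any model with the same $P$, we have $\Pr(T^{+1}=t)\ge\max_zp_z(t)$ and $\Pr(T^{-1}=h)\ge\vartheta$. The model above attains the resulting bounds on the means. Thus $M_1(-1)=h\vartheta$ and
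$$M_1(+1)=\sum_tt\,p_-(t)+\frac a{8J}\sum_j(t_j\eta_j^++t'_j\eta_j^-)\le\frac{3h}8.$$

*Reduction to testing.* Under prior $i\in\{0,1\}$, draw the $\eta_j$ independently from $\nu_i$. By symmetry, the prior means of $M_1(+1)$ differ by some $G\ge ah\gamma/16$. Each prior variance is at most $a^2h^2/(64J)$. Choose $h\vartheta$ midway between the two means.

By Chebyshev's inequality, $M_1(+1)$ is within $G/4$ of its prior mean except with probability at most $64/(J\gamma^2)$. Let $\tau$ be the total variation distance between the two marginal laws of the sample. The two error probabilities of any test sum to at least $1-\tau$. Every learner therefore has worst-case risk at least
$$\frac G8\Big(1-\tau-\frac{128}{J\gamma^2}\Big).\tag{A.8}$$

*Bounding $\tau$.* Let $n_j$ count the patients in arm $+1$ who take $+1$ and have $T\in\{t_j,t'_j\}$. It is binomial with parameters $n$ and $1/(8J)$. Condition on all data except which member of the pair occurs for these patients. The law of the conditioning data is free of $\eta$.

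What remains for pair $j$ is $n_j$ independent signs with mean $a\eta_j$. Expand their density, relative to the uniform law, in products of signs. These products are orthonormal, and the moments of $\nu_0$ and $\nu_1$ differ by at most 1. The squared $L^2$ distance between the two mixture densities is therefore at most $\sum_{i>k}\binom{n_j}ia^{2i}$. Summing over pairs and using Jensen's inequality gives
$$\tau\le\frac J2\Big\{\sum_{i>k}\frac1{i!}\Big(\frac{na^2}{8J}\Big)^i\Big\}^{1/2}.$$

Let $k$ be the smallest even integer not below $2\log J+2$, and put $a^2=\min(1,Jk/n)$. The $i$th term is at most $\{ek/(8i)\}^i\le e^{-i}$. Hence $\tau\le Je^{-k/2}/2<1/4$. For large $J$, (A.8) is at least a constant times $ah/k$, which is the first assertion.

If $N>4n^2$, then $J\ge n^2$. Take instead $a=1$, $\nu_0$ the point mass at zero, and $\nu_1$ uniform on $\{-1,+1\}$, so that $\gamma=1$. The conditional sample laws agree unless some $n_j\ge2$. Thus $\tau\le n^2/(128J)\le1/128$. For large $J$, (A.8) is at least a constant times $h$. ∎

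## References

Alvarez, A. and S. E. Ferrando (2026). Sharp causal bounds for dynamic treatment regimes. *arXiv:2609.06397*.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association 92*, 1171–1176.

Bäuerle, N. and J. Ott (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research 74*, 361–379.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Chen, S. and B. Zhang (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. *Journal of the Royal Statistical Society Series B 85*, 427–453.

Cui, Y. (2021). Individualized decision-making under partial identification: Three perspectives, two optimality results, and one paradox. *Harvard Data Science Review 3*(3).

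Cui, Y., J. Guo, W. Li, F. Tanser, and D. Xiang (in press). Learning optimal treatment regimes with survival data under imperfect compliance: An instrumental variable approach. *Statistica Sinica*. doi:10.5705/ss.202024.0420.

Cui, Y. and E. Tchetgen Tchetgen (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association 116*, 162–173.

Fulkerson, D. R. (1972). Anti-blocking polyhedra. *Journal of Combinatorial Theory, Series B 12*, 50–71.

Gabriel, E. E., A. Sjölander, and M. C. Sachs (2023). Nonparametric bounds for causal effects in imperfect randomized experiments. *Journal of the American Statistical Association 118*, 684–692.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *Journal of the American Statistical Association 119*, 2000–2010.

Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. *arXiv:2310.08115*.

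Jiao, J., Y. Han, and T. Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory 64*, 6672–6706.

Kaido, H. and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. *arXiv:2512.20851*.

Kallus, N. and A. Zhou (2021). Minimax-optimal policy learning under unobserved confounding. *Management Science 67*, 2870–2890.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics 225*, 231–253.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Pu, H. and B. Zhang (2021). Estimating optimal treatment rules with an instrumental variable: A partial identification learning approach. *Journal of the Royal Statistical Society Series B 83*, 318–345.

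Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson (2024). The categorical instrumental variable model: Characterization, partial identification, and statistical inference. *arXiv:2405.09510*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Voronin, A. (2025). Linear programming approach to partially identified econometric models. *arXiv preprint*.
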